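# AN IMPLICIT-FUNCTION THEOREM FOR ESSENTIALLY MONOTONE OR ESSENTIALLY SYMMETRIC VARIATIONAL INEQUALITIES, AND ITS CONVERSE

Claude

*Autonomous unpublished manuscript*

We consider variational inequalities in a real Hilbert space, defined by a function $f$ which is strictly differentiable at a point $x_0$. We prove that a local Lipschitz estimate for the solutions implies local solvability, for every closed convex set, if and only if $f'(x_0)$ is a compact perturbation of a monotone operator or of a symmetric operator. We derive an implicit-function theorem and give applications to nonsmooth functions.

## 1. INTRODUCTION

An implicit-function theorem asserts that perturbed problems have solutions, and that these solutions are stable. Stability is often the easier part, because it is an estimate for solutions which are assumed to exist. For variational inequalities in $\mathbb R^n$ nothing more is needed. By Brouwer's theorem on invariance of domain the estimate implies existence, and this fact underlies the stability criteria of Kojima [14] and Kummer [15]. In infinite dimensions the implication fails, as the shift on $\ell^2$ shows.

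The theorems of Robinson [18, 19] therefore assume that an approximating problem is solvable. Alt and Kolumbán [1] showed that no such assumption is needed for maximal monotone, uniformly coercive mappings. It returns, as hypothesis (c) of their Theorem 6.2, when they pass to nonmonotone functions. Compact perturbations of monotone problems can be treated by Schauder's version of invariance of domain (see [6]). Conditions of a similar kind, namely complete continuity of the derivative or weak lower semicontinuity of its quadratic form, give solvability of the linearized inequality in Christof and Wachsmuth [5, Theorem 2.13]. Without structure, an expansive map need not be onto even if its range has interior points. This is the answer of Ives and Preiss [13] to a question of Nirenberg, which Chang and Li [4] had answered positively for differentiable maps.

Our aim is to determine exactly when the solvability assumption can be omitted. Let $H$ be a real Hilbert space, $C\subset H$ closed and convex, and $\partial\psi_C$ the normal cone operator of $C$. Consider the variational inequality

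$$y\in f(x)+\partial\psi_C(x) \tag{1.1}$$

near a solution $(x_0,y_0)$, where $f$ is strictly differentiable at $x_0$. Suppose that any two solutions $(x,y)$, $(x',y')$ near $(x_0,y_0)$ satisfy

$$\|y-y'\|\ge c\,\|x-x'\| \tag{1.2}$$

with a fixed $c>0$. Our main result, Theorem 4.2, is the following.

*The estimate (1.2) implies local solvability of (1.1), for every choice of $C$ and $y_0$, if and only if $f'(x_0)$ is a compact perturbation of a monotone operator or of a symmetric operator.*

The monotone case follows from classical results. The work lies in the second case and in the proof that there is no third one. In the second case $f'(x_0)$ may have essential spectrum on both sides of zero. We show that (1.2) makes the *transposed* inequality solvable, and that a neighborhood retracts onto each of its solution sets. A dimension count shows that these sets are points. The transposed inequality then satisfies (1.2) as well, and a second transposition solves (1.1).

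We work throughout with the linear estimate (1.2). The general coercivity functions admitted in [1] for monotone maps are not treated.

Section 2 contains definitions and the monotone case. In Section 3 we treat the symmetric case and prove the implicit-function theorem. Section 4 gives the characterization for variational inequalities. In Section 5 we remove hypothesis (c) from Robinson's theorem for a class of nonsmooth functions.

## 2. DEFINITIONS AND AUXILIARY RESULTS

We write $B(x,r)$ for the closed ball of radius $r$ around $x$. Linear operators are bounded. For a linear operator $A$ on $H$ put $A^s=(A+A^*)/2$ and $A^a=(A-A^*)/2$, and let $A^s_-\ge0$ be the negative part of $A^s$. Let $\|\cdot\|_e$ denote the distance to the compact operators, and define

$$\rho(A)=\|A^s_-\|_e,\qquad \beta(A)=\|A^a\|_e .$$

We call $A$ *essentially monotone* (*essentially symmetric*) if $A+K$ is monotone (symmetric) for some compact $K$.

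**Lemma 2.1.**

(a) If $0<c<\rho(A)$, then $\langle Ax,x\rangle\le-c\|x\|^2$ on some infinite-dimensional closed subspace.

(b) If $0<c<\beta(A)$, then every closed subspace of finite codimension contains a unit vector $u$ with $\|A^au\|>c$.

(c) $A$ is essentially monotone if and only if $\rho(A)=0$. It is essentially symmetric if and only if $\beta(A)=0$.

*Proof.* In (a) take the spectral subspace of $A^s$ for $(-\infty,-c]$. If it were finite-dimensional, $A^s_-$ would be within distance $c$ of an operator of finite rank. If (b) failed, the same would hold for $A^a$.

For (c), note that $A+A^s_-$ is monotone. Conversely, let $A+K$ be monotone with $K$ compact. Then $\liminf\langle Ax_n,x_n\rangle\ge0$ for every orthonormal sequence, so $\rho(A)=0$ by (a). The last assertion is clear. □

**Definition 2.2.** Let $T:H\rightsquigarrow H$ and $y_0\in T(x_0)$. By $\delta(T;x_0,y_0)$ we denote the supremum of all $c\ge0$ such that (1.2) holds on some neighborhood of $(x_0,y_0)$ in $\mathrm{Graph}(T)$. At $(x_0,y_0)$ the map $T$ is called

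- *stable* if $\delta(T;x_0,y_0)>0$;
- *open* if $T(U)$ is a neighborhood of $y_0$ for every neighborhood $U$ of $x_0$;
- *strongly regular* if it is stable and open.

Thus strong regularity means that $T^{-1}$ has a single-valued Lipschitz localization, defined on a full neighborhood of $y_0$.

**Remark.** Stability is a robust form of uniqueness. If two points of the graph violate (1.2), we can add to $T$ an operator of rank at most one and norm less than $c$ so that they solve the same equation.

The next lemma is a form of Robinson's perturbation theorem ([18]; see also [7, Section 5F]).

**Lemma 2.3.** Let $g$ be single-valued and Lipschitz near $x_0$ with modulus $\ell<\delta(T;x_0,y_0)$. Then

$$\delta(T+g;x_0,y_0+g(x_0))\ge\delta(T;x_0,y_0)-\ell,$$

and $T+g$ is open at $(x_0,y_0+g(x_0))$ if and only if $T$ is open at $(x_0,y_0)$.

*Proof.* The inequality follows from the triangle inequality. Assume $x_0=y_0=g(x_0)=0$ and choose $\ell<c<\delta(T;0,0)$.

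If $T$ is open, it has a local inverse $s$ on a small ball $B(0,r)$, with $s(0)=0$ and Lipschitz modulus $1/c$. For $\|y\|\le(1-\ell/c)r$ the map $z\mapsto y-g(s(z))$ is a contraction of $B(0,r)$. If $z$ is its fixed point, then $x=s(z)$ satisfies $y\in T(x)+g(x)$ and $\|x\|\le\|y\|/(c-\ell)$. Hence $T+g$ is open.

For the converse, note that $\delta(T+tg;0,0)\ge c-\ell$ for $0\le t\le1$. By what we have just proved, openness passes from $t=1$ to $t=0$ in steps of length $1/n$, where $\ell/n<c-\ell$. □

Recall that $f$ is *strictly differentiable* at $x_0$ with derivative $A$ if the Lipschitz modulus of $f-A$ on $B(x_0,r)$ tends to zero with $r$. In this case Lemma 2.3 shows, for any $M:H\rightsquigarrow H$, that $f+M$ and $A+M$ have the same value of $\delta$ at corresponding points over $x_0$. One of them is strongly regular there if and only if the other is.

The monotone case is a standard consequence of the theorems of Minty and Schauder.

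**Theorem 2.4.** Let $M$ be maximal monotone, $A$ linear, and $T=A+M$. If $\delta(T;x_0,y_0)>\rho(A)$, then $T$ is strongly regular at $(x_0,y_0)$.

*Proof.* Choose $\rho(A)<\sigma<\delta(T;x_0,y_0)$ and a compact $K$ with $\|A^s_--K\|<\sigma$. Then $A+\sigma+K$ is strongly monotone. Hence $R=(T+\sigma+K)^{-1}$ is single-valued and Lipschitz on all of $H$ (see [16, 20]), and

$$\mathrm{Graph}(T+\sigma)=\{(R(z),\,z-KR(z))\mid z\in H\}.$$

Since $T+\sigma$ is stable, the map $z\mapsto z-KR(z)$ is injective near $z_0=y_0+\sigma x_0+Kx_0$. By Schauder's theorem, an injective compact perturbation of the identity on an open set is an open map [6, §8]. Thus $T+\sigma$ is open at $(x_0,y_0+\sigma x_0)$, and Lemma 2.3 applies. □

In the symmetric case the role of maximal monotone maps is taken by the following class.

**Definition 2.5.** Let $\Omega\subset H$ be open. A map $M:\Omega\rightsquigarrow H$ is *of gradient type* if

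$$M(x)=\nabla\Phi(x)+\partial\psi_1(x_1)\times(-\partial\psi_2(x_2)).$$

Here $H=H_1\oplus H_2$ is an orthogonal decomposition, $\psi_i$ is proper, lower semicontinuous and convex on $H_i$, and $\Phi:\Omega\to\mathbb R$ has a locally Lipschitz gradient.

With $H_2=\{0\}$ this includes normal cone operators, convex subdifferentials and Lipschitz gradients. If $\Phi$ is a Lagrangian and $x_2$ is the multiplier, it includes Karush–Kuhn–Tucker systems. We need a variant of Minty's parametrization [16].

**Lemma 2.6.** Let $M$ be of gradient type with $0\in M(0)$, and put $J(x_1,x_2)=(x_1,-x_2)$. For every small $\lambda>0$ there is a function $\varphi$ with Lipschitz gradient $F$ on an open ball around $0$, with $F(0)=0$, such that

$$z\mapsto p(z)=(z-\lambda JF(z),\,F(z))$$

is a bi-Lipschitz map of this ball onto a neighborhood of $(0,0)$ in $\mathrm{Graph}(M)$.

*Proof.* Let $\nabla\Phi$ have Lipschitz modulus $\ell$ on $B(0,r)\subset\Omega$, and let $\lambda\ell\le1/2$. Put $\psi(x)=\psi_1(x_1)+\psi_2(x_2)$. The resolvent $R=(1+\lambda\partial\psi)^{-1}$ is nonexpansive. For $z=x+\lambda Jm$, the inclusion $m\in M(x)$ is equivalent to

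$$x=R(z-\lambda J\nabla\Phi(x)).$$

If $\|z\|<r/2$, the right-hand side is a contraction of $B(0,r)$. Its fixed point $x(z)$ is Lipschitz in $z$ with modulus $2$, and $x(0)=0$. Put $F(z)=\lambda^{-1}J(z-x(z))$. This gives the parametrization, with inverse $(x,m)\mapsto x+\lambda Jm$.

It remains to show that $F$ is a gradient. The vector $s=J(F(z)-\nabla\Phi(x(z)))$ belongs to $\partial\psi(x(z))$ and is Lipschitz in $z$. Denote the quantities belonging to $z'$ by primes. Then

$$0\le\psi_i(x_i')-\psi_i(x_i)-\langle s_i,x_i'-x_i\rangle\le\langle s_i'-s_i,x_i'-x_i\rangle .$$

Hence $\Theta=\Phi+\psi_1-\psi_2$ satisfies

$$\Theta(x')-\Theta(x)=\langle F(z),x'-x\rangle+O(\|z'-z\|^2).$$

For $\varphi(z)=\Theta(x(z))+\frac\lambda2\langle JF(z),F(z)\rangle$ it follows that

$$\varphi(z')-\varphi(z)=\langle F(z),z'-z\rangle+O(\|z'-z\|^2).\qquad\square$$

## 3. AN IMPLICIT-FUNCTION THEOREM FOR STABLE MAPS

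If a linear operator is bounded below, its transpose is onto. We begin with a nonlinear version of this fact, in which the solution depends continuously on a starting point.

The function $V$ in the proof is related to the gap functions of Fukushima [9] and of Yamashita, Taji and Fukushima [22]. For $Z=0$ and $y=0$ it is, after a change of variables, the difference between $\varphi$ and its Moreau envelope. Descent on a merit function by means of gradient values is also used by Su, Zhang and Zhao [21] for uniformly nondegenerate functions on $\mathbb R^n$.

**Lemma 3.1.** Let $\varphi$ have a Lipschitz gradient $F$ on an open ball $U$ around $0$, with $F(0)=0$. Let $Z=-Z^*$ be linear, and put $G_\pm=F\pm Z$. Suppose that for some $c>0$

$$\|G_+(z)-G_+(z')\|\ge c\,\|z-z'\|\qquad\text{for all } z,z'\in U.$$

Then there are $r,\gamma>0$ such that for every $y\in B(0,r)$ there is a continuous map $P_y:B(0,r)\to U$ with

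$$G_-(P_y(z))=y,\qquad\|P_y(z)-z\|\le\gamma\,\|G_-(z)-y\|.$$

*Proof.* We multiply $\varphi$ and $Z$ by a small constant, so that $F$ and $Z$ have Lipschitz modulus at most $1/10$. We may assume $c\le1/5$. Fix $y$ and define

$$v(z)=(1+Z)^{-1}(G_-(z)-y),\qquad g(z)=G_+(z+v(z))-G_+(z).$$

Since $\|(1+Z)^{-1}\|\le1$, the map $v$ has Lipschitz modulus $1/5$. Writing $v=v(z)$ and $g=g(z)$, we have

$$v=F(z)-Zz-Zv-y,\qquad c\|v\|\le\|g\|\le\tfrac15\|v\|. \tag{3.1}$$

For the moment we assume that all arguments lie in $U$. Put

$$V(z)=\varphi(z+v)-\varphi(z)-\langle Zz+y,v\rangle-\tfrac12\|v\|^2 .$$

By (3.1) and $\langle Zv,v\rangle=0$,

$$V(z)=\tfrac12\|v\|^2+\varphi(z+v)-\varphi(z)-\langle F(z),v\rangle .$$

Therefore

$$\tfrac9{20}\|v\|^2\le V(z)\le\tfrac{11}{20}\|v\|^2. \tag{3.2}$$

Let $k=v(z+h)-v(z)$, so that $\|k\|\le\|h\|/5$. Expanding $\varphi$ at $z+v$ and at $z$ gives

$$\begin{aligned}V(z+h)-V(z)\le{}&\langle F(z+v)-F(z)+Zv,\,h\rangle+\langle F(z+v)-Zz-y-v,\,k\rangle\\&-\langle Zh,k\rangle+\tfrac1{20}\big(\|h+k\|^2+\|h\|^2\big).\end{aligned}$$

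By (3.1), the vectors paired with $h$ and $k$ in the first line are both equal to $g$. The second line is at most $(\frac1{50}+\frac{61}{500})\|h\|^2\le\frac15\|h\|^2$. Taking $h=-g$ and using (3.1) and (3.2), we obtain

$$V(z-g)\le V(z)-\tfrac35\|g\|^2\le(1-c^2)V(z). \tag{3.3}$$

Put $q=\sqrt{1-c^2}$ and $\gamma=1/(1-q)$, and choose $r$ with $B(0,(1+6\gamma)r)\subset U$. For $z_0,y\in B(0,r)$ let $z_{n+1}=z_n-g(z_n)$. Note that $\|v(z_0)\|\le2r$. By induction, (3.1)–(3.3) give

$$\|v(z_n)\|\le2q^n\|v(z_0)\|,\qquad\|z_{n+1}-z_n\|\le q^n\|v(z_0)\|.$$

At each step these bounds yield $\|z_{n+1}-z_0\|\le\gamma\|v(z_0)\|$. The Lipschitz continuity of $v$ then yields $\|z_{n+1}+v(z_{n+1})-z_0\|\le3\gamma\|v(z_0)\|$. So all points needed in the next step lie in $U$.

The $z_n$ are continuous functions of $z_0$ and converge uniformly on $B(0,r)$. Their limit $P_y(z_0)$ is a zero of $v$, and

$$\|P_y(z_0)-z_0\|\le\gamma\|v(z_0)\|\le\gamma\|G_-(z_0)-y\|.\qquad\square$$

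In the next three statements $M$ is of gradient type, $\Gamma=\mathrm{Graph}(M)$, $p_0=(x_0,m_0)\in\Gamma$, and $A$ is linear. We put

$$T=A+M,\qquad T^\top=A^*+M,\qquad\pi(x,m)=Ax+m,\qquad\pi^\top(x,m)=A^*x+m,$$

and $y_0=\pi(p_0)$, $y_0^\top=\pi^\top(p_0)$. Since $m=\pi(x,m)-Ax$, the map $T$ is stable at $(x_0,y_0)$ if and only if, for some $\kappa$,

$$\|p-p'\|\le\kappa\,\|\pi(p)-\pi(p')\|\qquad\text{for all } p,p'\in\Gamma\text{ near }p_0. \tag{3.4}$$

**Lemma 3.2.** Let $T$ be stable at $(x_0,y_0)$. Then there are a neighborhood $\Gamma_0$ of $p_0$ in $\Gamma$ and $r,\gamma>0$ such that for every $y\in B(y_0^\top,r)$ there is a continuous map $P_y:\Gamma_0\to\Gamma$ with

$$\pi^\top(P_y(p))=y,\qquad\|P_y(p)-p\|\le\gamma\,\|\pi^\top(p)-y\|. \tag{3.5}$$

In particular, $T^\top$ is open at $(x_0,y_0^\top)$.

*Proof.* After a translation, $p_0=(0,0)$. Apply Lemma 2.6 with $\lambda\|A\|<1$, and put $\hat A=(1-\lambda AJ)^{-1}A$. Then

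$$\hat A^*=A^*(1-\lambda JA^*)^{-1}=(1-\lambda A^*J)^{-1}A^*,$$

and consequently

$$\pi(p(z))=(1-\lambda AJ)(F(z)+\hat Az),\qquad\pi^\top(p(z))=(1-\lambda A^*J)(F(z)+\hat A^*z).$$

By (3.4), Lemma 3.1 applies to the gradient $F+\hat A^s$ and to $Z=\hat A^a$. We carry its conclusion over by the bi-Lipschitz map $p(\cdot)$ and the isomorphism $1-\lambda A^*J$. This gives (3.5). Openness follows by taking $p=p_0$. □

A linear operator is invertible if it is bounded below and its transpose is injective. This is the well-posedness criterion of Nečas [17] and Babuška [2]. It has the following counterpart for generalized equations.

**Theorem 3.3.** Suppose that

(A1) $T$ is stable at $(x_0,y_0)$;

(A2) there is a neighborhood $U$ of $x_0$ such that, for all $y$ in a dense subset of a neighborhood of $y_0^\top$, the inclusion $y\in T^\top(x)$ has at most countably many solutions in $U$.

Then $T$ is strongly regular at $(x_0,y_0)$, and $T^\top$ is strongly regular at $(x_0,y_0^\top)$.

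*Proof.* In Lemma 3.2 we decrease first $r$ and then $\Gamma_0$, so that the following hold:

- the values $y$ described in (A2) are dense in $B(y_0^\top,r)$;
- $\Gamma_0$ is connected, which is possible by Lemma 2.6, and $\pi^\top(\Gamma_0)\subset B(y_0^\top,r)$;
- $P_y(\Gamma_0)\subset U\times H$ for all $y\in B(y_0^\top,r)$, which is possible by (3.5).

Let $y\in B(y_0^\top,r)$ be one of the values in (A2). Then $P_y(\Gamma_0)$ is a connected, countable metric space, hence a single point. By (3.5),

$$\|p-p'\|\le\gamma\|\pi^\top(p)-y\|+\gamma\|\pi^\top(p')-y\|\qquad\text{for all }p,p'\in\Gamma_0 .$$

Letting $y$ tend to $\pi^\top(p')$, we obtain $\|p-p'\|\le\gamma\|\pi^\top(p)-\pi^\top(p')\|$. Thus $T^\top$ is stable, and it is open by Lemma 3.2.

We may now apply Lemma 3.2 with $A^*$ in place of $A$. It shows that $T$ is open. □

Assumption (A2) holds automatically when $A-A^*$ has finite rank. This leads to the symmetric counterpart of Theorem 2.4.

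**Theorem 3.4.** Let $M$ be of gradient type, $A$ linear, and $T=A+M$. If $\delta(T;x_0,y_0)>\beta(A)$, then $T$ is strongly regular at $(x_0,y_0)$.

*Proof.* Choose $K$ of finite rank with $\|A^a-K\|<\delta(T;x_0,y_0)$. Then $\|A^a-K^a\|\le\|A^a-K\|$. By Lemma 2.3 we may replace $A$ by $A^s+K^a$. So we assume that $T$ is stable and that $A-A^*$ has a finite-dimensional range $E$. It suffices to verify (A2).

Let $\Gamma_1$ be a bounded neighborhood of $p_0$ in $\Gamma$ on which (3.4) holds. Fix $y\in H$ and put

$$\Sigma=\{p\in\Gamma_1\mid\pi^\top(p)\in y+E\}.$$

The difference $\pi-\pi^\top$ takes its values in $E$, so $\pi(\Sigma)\subset y+E$. By (3.4), the map

$$h=\pi^\top\circ(\pi|_\Sigma)^{-1}:\ \pi(\Sigma)\to y+E$$

is well defined and Lipschitz.

If $E=\{0\}$, then $\Sigma$ has at most one point. Otherwise extend $h$ to a Lipschitz map of the finite-dimensional affine space $y+E$ into itself, and let $O$ be a ball of this space containing $\pi(\Sigma)$. The area formula [8, 3.2.3] gives

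$$\int_{y+E}\#\big(O\cap h^{-1}(\eta)\big)\,d\eta=\int_O|\det h'|<\infty .$$

Hence, for almost every $\eta\in y+E$, the equation $\pi^\top(p)=\eta$ has finitely many solutions in $\Gamma_1$.

Since $y$ was arbitrary, in both cases the values $\eta$ with finitely many solutions in $\Gamma_1$ are dense in $H$. Finally, if $\eta\in T^\top(x)$ and $(x,\eta)$ is near $(x_0,y_0^\top)$, then $(x,\eta-A^*x)\in\Gamma_1$. This proves (A2). □

We can now state the implicit-function theorem. Let $W$ be a topological space, $\Omega\subset H$ open, and

$$T(w,x)=f(w,x)+M(w,x),$$

where $f(w,\cdot):\Omega\to H$ is continuously differentiable for each $w$. Assumption (C2) below is a weak form of the consistency condition in [1]. It allows the domain of $M(w,\cdot)$ to move with $w$.

**Theorem 3.5.** Let $W_0$ be a neighborhood of $w_0\in W$, let $c,r>0$, and let $X=B(x_0,r)\subset\Omega$. Suppose that

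(C1) $0\in T(w_0,x_0)$;

(C2) the distance from $(x_0,0)$ to $\mathrm{Graph}(T(w,\cdot))$ tends to $0$ as $w\to w_0$;

(C3) for each $w\in W_0$, (1.2) holds on $\mathrm{Graph}(T(w,\cdot))\cap(X\times B(0,r))$;

(C4) for each $(w,x)\in W_0\times X$, either $M(w,\cdot)$ is of gradient type on $\Omega$ and $\beta(f_x(w,x))<c$, or $M(w,\cdot)$ is maximal monotone and $\rho(f_x(w,x))<c$.

Then there is a neighborhood $W_1$ of $w_0$ such that for each $w\in W_1$ the inclusion $0\in T(w,x)$ has exactly one solution $x(w)$ in $X$. Moreover, $x(w_0)=x_0$, and $x(\cdot)$ is continuous at $w_0$.

*Proof.* Let $\varepsilon=\min\{r,cr/4\}$, and let $Y$ be the open ball of radius $\varepsilon$ around $0$. By (C2), for all $w$ in a neighborhood $W_1\subset W_0$ of $w_0$ there are $x_w$ and $y_w\in T(w,x_w)\cap Y$ with $\|x_w-x_0\|<r/2$. Fix such a $w$ and put $Y_w=Y\cap T(w,X)$. This set is not empty.

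The graph of $T(w,\cdot)$ over $X$ is closed. Together with (C3), this shows that $Y_w$ is closed in $Y$.

Let $y\in Y\cap T(w,x)$ with $x\in X$. By (C3), $\|x-x_w\|\le2\varepsilon/c\le r/2$, so $x$ is an interior point of $X$. Hence $\delta(T(w,\cdot);x,y)\ge c$. By (C4), Lemma 2.3, and Theorem 3.4 or 2.4, the map $T(w,\cdot)$ is open at $(x,y)$. Thus $Y_w$ is open, and therefore $Y_w=Y$.

In particular $x(w)$ exists. By (C3) it is unique and satisfies

$$\|x(w)-x_0\|\le\|x_w-x_0\|+c^{-1}\|y_w\|.$$

This holds for every admissible choice of $(x_w,y_w)$, so (C1) and (C2) give the remaining assertions. □

**Corollary 3.6.** Suppose in addition that $W$ is a subset of a normed space, that $M$ does not depend on $w$, and that $f(\cdot,x)$ has Lipschitz modulus $\lambda$ on $W_0$ for every $x\in X$. Then $x(\cdot)$ is Lipschitz near $w_0$ with modulus $\lambda/c$.

*Proof.* We have $0\in T(w,x(w))$ and $f(w,x(w'))-f(w',x(w'))\in T(w,x(w'))$. For $w,w'$ near $w_0$, (C3) applies to these two points. □

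## 4. APPLICATION TO VARIATIONAL INEQUALITIES

A normal cone operator is both maximal monotone and of gradient type, so Theorems 2.4 and 3.4 both apply to (1.1). We now show that together they account for every operator for which stability always implies solvability.

Let $e_1,e_2,\dots$ be the unit vectors of $\ell^2$. A linear operator $L$ on $\ell^2$ is called a *shift with lower bound* $c>0$ if $Le_n=l_ne_{n+1}$ with $l_n\ge c$. Then

$$\|Lz\|\ge c\|z\|,\qquad\langle Lz,e_1\rangle=0\qquad\text{for all }z\in\ell^2. \tag{4.1}$$

The following lemma finds a shift inside a given operator. The inductive choice of decoupled vectors is a familiar device in the theory of essential numerical ranges; compare Bourin [3].

**Lemma 4.1.** In each of the following cases there are a linear isometry $Q:\ell^2\to H$ and a shift $L$ with lower bound $c$ such that $D=L-Q^*AQ$ has the stated property.

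(a) If $0<c<\rho(A)$, then $D$ can be made monotone.

(b) If $0<c<\beta(A)$, then $D$ can be made symmetric.

(c) If $\rho(A)>0$ and $\beta(A)>0$, then for some $c>0$ the operator $D$ can be made both monotone and symmetric. In addition, there is a unit vector $\nu$ with $Q^*\nu=Q^*A\nu=Q^*A^*\nu=0$.

*Proof.* For (a), let $Q$ map into the subspace of Lemma 2.1(a), and take $l_n=c$.

For (b) and (c), fix $0<b<\beta(A)$, with $b=c$ in case (b). In case (c) fix also $0<\sigma<\rho(A)$. Starting with any unit vector $\nu$, we choose successively the subspaces

$$\mathrm{span}\{\nu\},\quad \mathrm{span}\{u_0,v_0\},\quad \mathrm{span}\{\xi_1\},\quad \mathrm{span}\{u_1,v_1\},\quad \mathrm{span}\{\xi_2\},\ \dots$$

In case (b) the $\xi_n$ are omitted. Each new subspace is to be orthogonal to $Y'=Y+AY+A^*Y$, where $Y$ is the sum of its predecessors.

By Lemma 2.1(a) there is a unit vector $\xi_n\perp Y'$ with $\langle A\xi_n,\xi_n\rangle\le-\sigma$. By Lemma 2.1(b) there is a unit vector $u_n\perp Y'+A^aY'$ with $b_n=\|A^au_n\|>b$. Then $v_n=A^au_n/b_n$ is a unit vector orthogonal to $u_n$ and to $Y'$. With these choices, $\langle x,x'\rangle=\langle Ax,x'\rangle=0$ whenever $x$ and $x'$ lie in different subspaces of the list.

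For $0<\varepsilon^2\le1/2$ and $n\ge1$ define

$$Qe_n=\sqrt{1-2\varepsilon^2}\,\xi_n+\varepsilon(u_n+v_{n-1}),\qquad Le_n=2\varepsilon^2b_n\,e_{n+1}.$$

Then $Q$ is an isometry, and $Q^*\nu=Q^*A\nu=Q^*A^*\nu=0$. Moreover,

$$\langle A^aQe_n,Qe_m\rangle=\begin{cases}\varepsilon^2b_n,&m=n+1,\\-\varepsilon^2b_m,&m=n-1,\\0,&\text{otherwise.}\end{cases}$$

Hence $Q^*A^aQ=L^a$, which means that $D$ is symmetric. The choice $\varepsilon^2=1/2$ proves (b).

In case (c) we have $\|L\|\le2\varepsilon^2\|A\|$ and

$$\langle AQz,Qz\rangle\le\big(-(1-2\varepsilon^2)\sigma+2\varepsilon^2\|A\|\big)\|z\|^2 .$$

So $D$ is monotone for small $\varepsilon$, and we take $c=2\varepsilon^2b$. □

**Theorem 4.2.** Let $f$ map a neighborhood of $x_0\in H$ into $H$, and let $f$ be strictly differentiable at $x_0$ with derivative $A$. The following are equivalent.

(i) For every closed convex set $C$ and every $y_0\in f(x_0)+\partial\psi_C(x_0)$, if $f+\partial\psi_C$ is stable at $(x_0,y_0)$, then it is strongly regular there.

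(ii) The same holds for $f+\partial\psi$, for every proper, lower semicontinuous convex function $\psi$.

(iii) $A$ is essentially monotone or essentially symmetric.

*Proof.* By Lemma 2.3 and a translation we may assume $f=A$ and $x_0=0$. Lemma 2.1(c) and Theorems 2.4 and 3.4 show that (iii) implies (ii). Clearly (ii) implies (i).

Suppose that (iii) fails. Take $Q$, $L$, $D$, $c$ and $\nu$ from Lemma 4.1(c). Put $a=\langle A\nu,\nu\rangle$, $q(z)=\frac12\langle Dz,z\rangle$, and

$$C=\{Qz+t\nu\mid z\in\ell^2,\ t\ge q(z)\}.$$

Since $D$ is symmetric and monotone, $C$ is closed and convex. A vector $m$ is normal to $C$ at $x=Qz+t\nu\in C$ if and only if there is $\mu\ge0$ with

$$\langle m,\nu\rangle=-\mu,\qquad Q^*m=\mu Dz,\qquad\mu\,(t-q(z))=0 .$$

For $y=Ax+m$ the first two equations become

$$\mu=at-\langle y,\nu\rangle,\qquad Q^*y=Lz+(\mu-1)Dz. \tag{4.2}$$

In particular, $(x_0,y_0)=(0,-\nu)$ is a solution, with $\mu=1$. For solutions near it, $z$ is small and $\mu$ is close to $1$, so $t=q(z)$.

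For two such solutions, (4.1) and (4.2) give

$$c\|z-z'\|\le\|y-y'\|+|\mu-1|\,\|D\|\,\|z-z'\|+|\mu-\mu'|\,\|D\|\,\|z'\|.$$

On a small neighborhood we also have $|t-t'|\le\|z-z'\|$, and hence

$$|\mu-\mu'|\le|a|\,\|z-z'\|+\|y-y'\|.$$

Since $|\mu-1|$ and $\|z'\|$ are small, the terms containing $\|z-z'\|$ can be absorbed on the left. Thus $A+\partial\psi_C$ is stable at $(0,-\nu)$.

If it were also open, then for every small $s>0$ there would be a solution with $y=-\nu+sQe_1$ and $\|z\|=O(s)$. For this solution (4.2) reads

$$se_1=Lz+a\,q(z)Dz .$$

Taking the scalar product with $e_1$ gives $s=O(s^3)$, a contradiction. Hence (i) fails. □

**Remark.** The two alternatives in (iii) cannot be mixed. On $\ell^2\oplus\ell^2$ let $A$ be the direct sum of $-1$ and a noncompact skew operator. The first summand is symmetric and the second is monotone, yet (i) fails for $A$.

**Example.** Let $O\subset\mathbb R^n$ be open and bounded, let $H=H^1_0(O)$, and define

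$$\langle Au,v\rangle=\int_O\sigma\,\nabla u\cdot\nabla v+(b\cdot\nabla u)\,v$$

with bounded measurable coefficients $\sigma$ and $b$. By Rellich's theorem $A$ is essentially symmetric, whatever the sign of $\sigma$. Hence (1.2) implies local solvability for every closed convex constraint, for instance for obstacle problems. If $\sigma\le-1$ on some ball, then $A$ is not essentially monotone.

Lemma 4.1 also shows that the constants in Theorems 2.4 and 3.4 are exact for each individual operator.

**Corollary 4.3.** If $0<c<\rho(A)$, there is a maximal monotone $M$ such that $A+M$ satisfies (1.2) on its whole graph and has a nonempty range contained in a closed hyperplane. If $0<c<\beta(A)$, there is such an $M$ of gradient type.

*Proof.* Take $Q$, $L$, $D$ from Lemma 4.1(a) or (b). Let $C$ be the range of $Q$, and put $M=QDQ^*+\partial\psi_C$. This map is maximal monotone in the first case and of gradient type in the second. We have $y\in Ax+M(x)$ if and only if $x=Qz$ and $Q^*y=Lz$ for some $z$. The assertions follow from (4.1). □

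Thus, for a fixed linear $A$, stability of $A+M$ implies strong regularity

- for all maximal monotone $M$ exactly when $A$ is essentially monotone;
- for all $M$ of gradient type exactly when $A$ is essentially symmetric;
- for all normal cone operators $M$ exactly when one of these two conditions holds.

If neither holds, then $\delta>\min\{\rho(A),\beta(A)\}$ is still sufficient for normal cone operators. We do not determine the best constant in that case.

## 5. APPLICATION TO NONSMOOTH FUNCTIONS

Let $W_0$ be a neighborhood of $w_0$ in a normed space, $U_0$ an open neighborhood of $x_0\in H$, and $F:W_0\times U_0\to H$. Following Robinson [19], we say that $f:U_0\to H$ *strongly approximates* $F$ in $x$ at $(w_0,x_0)$ if, for each $\varepsilon>0$, the maps $F(w,\cdot)-f$ have Lipschitz modulus $\varepsilon$ on a common neighborhood of $x_0$ for all $w$ near $w_0$.

In the next theorem $f$ need not be differentiable, and its range is not assumed to contain a ball.

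**Theorem 5.1.** Let $f=\nabla\Phi+A$, where $\Phi$ has a locally Lipschitz gradient on $U_0$ and $A$ is linear. Suppose that $f(x_0)=F(w_0,x_0)=0$ and that

(N1) $f$ strongly approximates $F$ in $x$ at $(w_0,x_0)$;

(N2) $F(\cdot,x_0)$ is continuous at $w_0$;

(N3) $\|f(x)-f(x')\|\ge c\|x-x'\|$ on $U_0$ for some $c>\beta(A)$.

Then there are neighborhoods $U$ of $x_0$ and $W_1$ of $w_0$ such that for each $w\in W_1$ the equation $F(w,x)=0$ has exactly one solution $x(w)$ in $U$. The map $x(\cdot)$ is continuous at $w_0$.

*Proof.* Robinson's theorem, in the form of [1, Theorem 6.2], gives this conclusion from (N1), (N2), the estimate in (N3) with any $c>0$, and the further hypothesis that $f(U_0)$ contains a ball around $0$. That hypothesis follows from Theorem 3.4 with $M=\nabla\Phi$. □

We also obtain a positive answer to Nirenberg's question for a class of nondifferentiable maps, with no assumption on the interior of the range.

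**Corollary 5.2.** Let $G=\nabla\Phi+f:H\to H$, where $\nabla\Phi$ is locally Lipschitz and $f$ is continuously differentiable. Suppose that

$$\|G(x)-G(x')\|\ge c\|x-x'\|\qquad\text{and}\qquad\beta(f'(x))<c$$

for all $x,x'\in H$. Then $G$ is bijective.

*Proof.* The estimate shows that $G$ is injective and has closed range. By Lemma 2.3 and Theorem 3.4 the range is open. □

The condition on $f'$ holds for every $c>0$ if the operators $f'(x)-f'(x)^*$ are compact. The strict inequality cannot be weakened, since the unweighted shift on $\ell^2$ has $c=\beta=1$. General background on shifts, compact maps and numerical ranges can be found in [10, 11, 12].
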